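\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}

\title{Inertial penalty schemes for monotone inclusion problems:\\
a sharp convergence condition under residual error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

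\noindent\textbf{Abstract.}
We study the inertial forward-backward-forward penalty algorithm of Bo\c t and Csetnek for monotone inclusions constrained to the zeros of a monotone operator $B$. Its convergence is known under a summability condition on the Fitzpatrick function of $B$, which fails for all parameters when $B$ is a nonzero skew operator. We prove weak ergodic convergence under an error bound $\dist(x,\zer B)\le\omega(\|Bx\|)$ near a single solution and an interiority qualification condition. For concave $\omega$, the nonsummable step sizes $\lambda_n$ and the nondecreasing penalty parameters $\beta_n$ have to satisfy $\sum_n\lambda_n\omega(1/\beta_n)<+\infty$. This threshold is exact for every concave modulus: there is a convex problem in the plane on which the averaged iterates converge if and only if the series converges. The theorem covers constraints given by matrix games, by the optimality systems of linear programs and, with suitable parameters, by any maximally monotone operator in finite dimension. We also obtain strong convergence without any error bound when the outer operator is strongly monotone, and weak convergence of the iterates themselves when it is a subdifferential.

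\section{Introduction and preliminaries}\label{sec1}

Since the work of Attouch and Czarnecki \cite{AC} and its discrete counterparts (see \cite{ACP}), penalty schemes have been a standard way of solving inclusions of the form
\begin{equation}\label{incl}
0\in Ax+Dx+N_M(x),\qquad M=\zer B,
\end{equation}
in a real Hilbert space $\HH$. Here $A$ is maximally monotone, $D$ and $B$ are monotone and Lipschitz continuous, and $N_M$ is the normal cone to $M$. Iteration $n$ of such a scheme makes a splitting step of length $\lambda_n$ for the operator $A+D+\beta_nB$, where $\beta_n$ is a penalty parameter.

Bo\c t and Csetnek treated \eqref{incl} by a forward-backward-forward scheme in \cite{BC14} and added inertial effects in \cite{BC15}. The main theorem of \cite{BC15} states that the averages
\begin{equation}\label{average}
z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k,\qquad \tau_n=\sum_{k=1}^n\lambda_k,
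\end{equation}
of the iterates converge weakly to a solution, and that the iterates converge strongly if $A$ is strongly monotone. Its principal hypothesis is
\begin{equation}\label{fitz}
\sum_{n\ge1}\lambda_n\beta_n\Big[\sup_{u\in M}\varphi_B\Big(u,\frac q{\beta_n}\Big)-\sigma_M\Big(\frac q{\beta_n}\Big)\Big]<+\infty\qquad\forall q\in\ran N_M,
\end{equation}
where $\varphi_B$ is the Fitzpatrick function of $B$ and $\sigma_M$ is the support function of $M$.

Conditions of this type have remained the basis of convergence proofs. They are used for nonautonomous evolution equations in \cite{ACC}, for inertial forward-backward schemes in \cite{BN,QSP}, and for extragradient and accelerated diagonal methods in \cite{DMSS,BCH1,BCH2,BCCH}. The most recent of these papers, \cite{BCCH}, allows set-valued terms at both levels and tests the condition only at solutions. Estimates for gap functions are available without such a condition (see \cite{SY}), but they do not yield convergence to a point.

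Condition \eqref{fitz} requires $\ip{Bx}{x-u}$ to grow as $x$ moves away from $M$. It therefore excludes the model case for forward-backward-forward splitting. If $B\neq0$ is linear and skew, as in a bilinear saddle point problem, then $\varphi_B(u,q)=+\infty$ for all $u\in M$ and $q\ne0$. Restricting the supremum that defines $\varphi_B$ to a ball of radius $r$ around $u$ does not help, since the $n$-th term of the series then equals $\lambda_nr\|q\|$.

The aim of this paper is to show that growth of the \emph{norm} $\|Bx\|$ is enough, and to determine how much penalization it requires. Suppose that $\dist(x,M)\le\omega_0(\|Bx\|)$ near one solution, where $\omega_0$ is a concave modulus, that $0\in\inte(\dom A-M)$, and that $(\beta_n)$ is nondecreasing. Theorem \ref{main} shows that all conclusions of the main theorem of \cite{BC15} hold, for a larger range of inertial parameters, when \eqref{fitz} is replaced by
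\begin{equation}\label{threshold}
\sum_{n\ge1}\lambda_n\,\omega_0(1/\beta_n)<+\infty.
\end{equation}
Boundedness of the iterates is a conclusion, and $A$ may be unbounded along them. Theorem \ref{sharp} shows, for every $\omega_0$, that \eqref{threshold} is also necessary for convergence on the class of problems having this modulus up to a constant factor. The assumptions on $\dom A-M$ and $(\beta_n)$ are not made in \cite{BC15}, but neither can be omitted for skew operators (Remark \ref{examples}). We keep the hypotheses of \cite{BC15} as an alternative in Theorem \ref{main}, which thus contains the earlier result. In Section \ref{sec4} we also prove nonergodic convergence for convex outer objectives, a conclusion obtained in \cite{BCH1,BCH2} under conditions of type \eqref{fitz}.

Under our hypotheses the iterates need not approach $M$ and need not be quasi-Fej\'er monotone (Remark \ref{examples}), so the usual step-by-step argument is not available. We work with means over sliding time windows. The distance of such a mean to $M$ is controlled by the error bound and by a covariance term, and the latter telescopes when it is integrated in time.

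Several ingredients come from earlier work. Residual error bounds were used for hierarchical fixed point problems, where the constraint operator is cocoercive, by Maing\'e and Moudafi \cite{MM}. Strong convergence without a geometric condition is familiar from Yamada's hybrid steepest descent method \cite{Y}. The weights $1+c_n$ in Lemma \ref{energy} are those of Attouch and Cabot \cite{ACa}, and the inertial bound $1/3$ goes back to \cite{AA}. The proof of Lemma \ref{static} adapts the transportation formula and the Br{\o}ndsted--Rockafellar argument for enlargements (see \cite{BS}). The uniform boundedness argument in Lemma \ref{window} is the usual one from proofs of sum theorems.

We now fix the notation and recall some facts from \cite{BaCo}. The graph, domain, range and set of zeros of $Q:\HH\rightrightarrows\HH$ are denoted by $\gr Q$, $\dom Q$, $\ran Q$ and $\zer Q$. Its resolvent is $J_Q=(\id+Q)^{-1}$ and its Fitzpatrick function is
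\[
\varphi_Q(x,q)=\sup_{(\xi,v)\in\gr Q}\{\ip xv+\ip\xi q-\ip\xi v\}.
\]
We write $P_M$ for the projection onto a closed convex set $M$, and $[t]_+=\max\{t,0\}$. Note that $\sigma_M(q)=\ip qu$ for $q\in N_M(u)$.

Let $Q$ be maximally monotone. Then $J_Q$ is nonexpansive and everywhere defined, $\gr Q$ is sequentially closed in the weak$\times$strong topology, $\zer Q$ is closed and convex, and
\begin{equation}\label{minty}
z\in\zer Q\iff\ip v{z-\xi}\le0\quad\forall(\xi,v)\in\gr Q.
\end{equation}
A continuous monotone operator defined on all of $\HH$ is maximally monotone. So is the sum of two maximally monotone operators $Q_1,Q_2$ with $0\in\inte(\dom Q_1-\dom Q_2)$. If $Q$ is monotone, $(\xi_i,v_i)$ are finitely many points of $\gr Q$, $\theta_i\ge0$, $\sum_i\theta_i=1$ and $z=\sum_i\theta_i\xi_i$, then
\begin{equation}\label{cov}
\sum_i\theta_i\ip{v_i}{\xi_i-z}=\frac12\sum_{i,j}\theta_i\theta_j\ip{v_i-v_j}{\xi_i-\xi_j}\ge0.
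\end{equation}
Finally, we need the following classical result (see \cite{P,BC15}).

\begin{lemma}[Opial--Passty]\label{opial}
Let $\emptyset\ne S\subseteq\HH$, let $\tau_n\to+\infty$, and suppose that $\lim_n\|x_n-u\|$ exists for all $u\in S$. If all weak sequential cluster points of the averages \eqref{average} belong to $S$, then $(z_n)$ converges weakly to a point of $S$.
\end{lemma}

\section{The inertial forward-backward-forward penalty algorithm under an error bound}\label{sec2}

We allow a set-valued term in the constraint, so that $M$ can be the solution set of a variational inequality.

\begin{problem}\label{prob}
Let $A,E:\HH\rightrightarrows\HH$ be maximally monotone operators such that $A+\beta E$ is maximally monotone for all $\beta>0$. Let $D,B:\HH\to\HH$ be monotone and Lipschitz continuous with constants $\eta^{-1}$ and $\mu^{-1}$, where $\eta,\mu>0$. Put
\[
T=A+D,\qquad W=E+B,\qquad M=\zer W,
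\]
and assume that $M\ne\emptyset$. The task is to find a point of $S=\zer(T+N_M)$.
\end{problem}

\begin{algorithm}\label{alg}
Choose $x_0,x_1\in\HH$ and parameters $\lambda_n,\beta_n>0$, $\alpha_n\ge0$. For $n\ge1$ set
\begin{align*}
p_n&=J_{\lambda_n(A+\beta_nE)}\big(x_n-\lambda_nDx_n-\lambda_n\beta_nBx_n+\alpha_n(x_n-x_{n-1})\big),\\
x_{n+1}&=p_n+\lambda_n\beta_n(Bx_n-Bp_n)+\lambda_n(Dx_n-Dp_n).
\end{align*}
\end{algorithm}

With $\ell_n=\lambda_n\beta_n/\mu+\lambda_n/\eta$ and $\ell=\limsup_n\ell_n$, we assume throughout that
\begin{equation}\tag{P}\label{P}
\alpha_n\to\alpha\qquad\text{and}\qquad 3\alpha+(1+2\alpha)\ell^2<1.
\end{equation}

\begin{remark}
For $E=0$ these are the problem and the algorithm of \cite{BC15}. There $(\alpha_n)$ is nondecreasing with an upper bound $\alpha$ such that $5\alpha+2\sigma+(1+4\alpha+2\sigma)\ell_n^2\le1$ for some $\sigma>0$ and all large $n$. This implies \eqref{P}.
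\end{remark}

The first lemma removes the inertial term by a change of variables. We will always have $\tau_n\to+\infty$, so discarding finitely many indices affects none of our conclusions.

\begin{lemma}\label{energy}
After finitely many indices are discarded, there exist $a_n\in Tp_n$, $b_n\in Wp_n$, $y_n\in\HH$, $h_n>0$, $\delta>0$ and $K_n\in[\delta,1]$ with the following properties. The sequence $(h_n)$ is bounded and $h_n/\lambda_n\to1/(1-\alpha)$. With
\begin{gather*}
g_n=a_n+\beta_nb_n,\qquad \zeta_n=\big(\|x_n-x_{n-1}\|^2+\|p_n-x_n\|^2\big)^{1/2},\\
V_n(u)=\tfrac12\|y_n-u\|^2+K_n\|x_n-x_{n-1}\|^2,
\end{gather*}
one has for all $n\ge1$ and $u\in\HH$
\begin{gather}
y_{n+1}=y_n-h_ng_n,\qquad \|y_n-p_n\|\le2\zeta_n,\qquad\|y_{n+1}-p_n\|\le2\zeta_n,\label{rec}\\
V_{n+1}(u)-V_n(u)+\delta\zeta_n^2+h_n\ip{g_n}{p_n-u}\le0.\label{en}
\end{gather}
\end{lemma}

\begin{proof}
Put $v_n=x_n-x_{n-1}$, $w_n=p_n-x_n$ and $e_n=\lambda_n(Dp_n-Dx_n)+\lambda_n\beta_n(Bp_n-Bx_n)$. Then $\|e_n\|\le\ell_n\|w_n\|$ and $\ip{e_n}{w_n}\ge0$. By the definition of the resolvent there are $a_n\in Tp_n$ and $b_n\in Wp_n$ such that
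\begin{equation}\label{vrec}
v_{n+1}=w_n-e_n=\alpha_nv_n-\lambda_ng_n.
\end{equation}
We may assume that $\alpha_n\le1/3$ and $\ell_n\le1$ for all $n$. Let $c_n=\sum_{k\ge n}\prod_{j=n}^k\alpha_j\in[0,1/2]$. Then $c_n=\alpha_n(1+c_{n+1})$ and, by dominated convergence, $c_n\to c=\alpha/(1-\alpha)<1/2$. Define
\[
y_n=x_n+c_nv_n,\qquad h_n=(1+c_{n+1})\lambda_n\le2\eta.
\]
We have $y_{n+1}-y_n=(1+c_{n+1})(v_{n+1}-\alpha_nv_n)=-h_ng_n$. Moreover, $y_n-p_n=c_nv_n-w_n$ and $y_{n+1}-p_n=c_{n+1}v_{n+1}-e_n$. This gives \eqref{rec}, as well as
\begin{align*}
\|v_{n+1}\|^2&\le(1+\ell_n^2)\|w_n\|^2,\\
\|y_{n+1}-p_n\|^2-c_{n+1}^2\|v_{n+1}\|^2&=(1+2c_{n+1})\|e_n\|^2-2c_{n+1}\ip{w_n}{e_n}\le(1+2c_{n+1})\ell_n^2\|w_n\|^2,\\
\|y_n-p_n\|^2-c_n^2\|v_n\|^2&\ge(1-c_n)\|w_n\|^2-c_n\|v_n\|^2.
\end{align*}
Take $K\in(c,1/2)$ and $K_n=(K-c_n^2)/2$. We insert the three estimates in the identity
\[
\|y_{n+1}-u\|^2-\|y_n-u\|^2+2h_n\ip{g_n}{p_n-u}=\|y_{n+1}-p_n\|^2-\|y_n-p_n\|^2
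\]
and find that $2\big(V_{n+1}(u)-V_n(u)+h_n\ip{g_n}{p_n-u}\big)$ is at most
\[
-(K-c_n)\|v_n\|^2-\big[1-c_n-(1+2c_{n+1})\ell_n^2-K(1+\ell_n^2)\big]\|w_n\|^2.
\]
For $K=c$ the lower limit of the bracket is $(1-3\alpha-(1+2\alpha)\ell^2)/(1-\alpha)>0$. Hence, for $K$ close to $c$, there is $\delta>0$ such that both $K-c_n$ and the bracket are at least $2\delta$ for all large $n$. For these $n$ we obtain \eqref{en} and $K_n\in[\delta,1]$.
\end{proof}

Given $u_*\in S$ and $r\in(0,1]$, the local error bound modulus of $W$ is
\begin{equation}\label{modulus}
\omega(t)=\sup\{\dist(x,M):\ (x,b)\in\gr W,\ \|x-u_*\|\le r,\ \|b\|\le t\}\in[0,r],\qquad t\ge0.
\end{equation}
We consider the hypotheses
\[
(H_0)\left\{\begin{array}{l}
(i)\ \ 0\in\inte(\dom A-M)\text{ and }S\ne\emptyset;\\
(ii)\ (\beta_n)\text{ is nondecreasing, }\beta_n\to+\infty\text{ and }\sum_n\lambda_n=+\infty,
\end{array}\right.
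\]
\[
(H_{eb})\left\{\begin{array}{l}
(i)\ \ (H_0)\text{ holds and }\sum_n\lambda_n^2<+\infty;\\
(ii)\ \text{for some }u_*\in S\text{ and }r\in(0,1],\ \ \sum_n\lambda_n\,\omega(R/\beta_n)<+\infty\ \ \forall R>0.
\end{array}\right.
\]
Since $M\subseteq\dom E$, condition $(H_0)(i)$ makes $A+N_M$ and $A+\beta E$ maximally monotone. The hypotheses of \cite{BC15}, written for $W$, are
\[
(H_{fitz})\left\{\begin{array}{l}
(i)\ \ A+N_M\text{ is maximally monotone and }S\ne\emptyset;\\
(ii)\ \text{\eqref{fitz} holds with }\varphi_W\text{ in place of }\varphi_B;\\
(iii)\ \sum_n\lambda_n=+\infty\text{ and }\sum_n\lambda_n^2<+\infty.
\end{array}\right.
\]

\begin{remark}\label{verify}
(a) By a \emph{concave modulus} we mean a continuous, concave, nondecreasing function $\omega_0:[0,+\infty)\to[0,+\infty)$ that vanishes exactly at $0$. If $\omega\le C\omega_0$, then $(H_0)$ and \eqref{threshold} imply $(H_{eb})$. Indeed, $\omega_0(Rt)\le\max\{1,R\}\omega_0(t)$, and \eqref{P} gives $\lambda_n=O(1/\beta_n)=O(\omega_0(1/\beta_n))$. For $\omega_0(t)=t^\nu$ with $0<\nu\le1$, one can take
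\[
\beta_n=n^s,\qquad\lambda_n=cn^{-s},\qquad\frac1{1+\nu}<s\le1,
\]
with $c>0$ small enough for \eqref{P}. The same range of $s$ is derived in \cite[Section 1.3]{BCCH} from the growth condition $\ip b{x-u}\ge c'\dist(x,M)^{1+1/\nu}$, which no nonzero skew operator satisfies.

(b) One can take $\nu=1$ if $E=0$ and $B$ is affine with closed range, by the open mapping theorem. The same is true if $\dim\HH<+\infty$ and $\gr W$ is a finite union of polyhedra, because $W^{-1}$ is then upper Lipschitz at $0$ \cite{R}. This covers the optimality systems of matrix games and of linear and convex quadratic programs. If $\gr W$ is semialgebraic, apply the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} to $\dist(x,M)$ and $\|b\|$ on the compact set $\{(x,b)\in\gr W:\|x-u_*\|\le r,\ \|b\|\le1\}$. It gives $\omega(t)\le Ct^\nu$ for some $\nu\in(0,1]$. Thus $s=1$ works for all semialgebraic operators, without knowledge of $\nu$.

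(c) If $\dim\HH<+\infty$, then $\omega(t)\to0$ as $t\downarrow0$ for every $W$, by compactness. The requirements on the parameters can then always be met. Choose an increasing sequence $\beta^{(j)}\ge2^j$ with $\omega(j/\beta^{(j)})\le2^{-j}$, and use $\beta_n=\beta^{(j)}$, $\lambda_n=c/\beta^{(j)}$ for $\lceil\beta^{(j)}\rceil$ consecutive steps.

(d) If $\dim\HH<+\infty$ and $M$ is a polyhedron, then $(H_{fitz})(ii)$ implies $(H_{eb})(ii)$ at every solution. By Hoffman's bound there is a finite set $F\subseteq\ran N_M$ with $\dist(x,M)\le\max_{q\in F}(\ip qx-\sigma_M(q))$ for all $x$. For $(x,b)\in\gr W$ with $\|b\|\le R/\beta_n$, it follows that
\[
\max_{q\in F}\beta_n\Big[\varphi_W\Big(P_Mx,\frac{2Rq}{\beta_n}\Big)-\sigma_M\Big(\frac{2Rq}{\beta_n}\Big)\Big]\ge2R\dist(x,M)-\beta_n\ip b{x-P_Mx}\ge R\dist(x,M).
\]
\end{remark}

Whenever $(H_0)$ holds, we fix $u_*\in S$, taking the point from $(H_{eb})(ii)$ if that hypothesis is in force. We also fix $q_*\in N_M(u_*)$ with $-q_*\in Tu_*$, and we translate the origin so that $u_*=0$. The next lemma extends the error bound from points of the graph to convex combinations in which each point carries its own penalty parameter.

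\begin{lemma}\label{static}
Let $(\xi_i,v_i)$ be finitely many points of $\gr W$, let $\theta_i\ge0$ with $\sum_i\theta_i=1$, and let $\gamma_i\ge\gamma>0$. Put
\[
z=\sum_i\theta_i\xi_i,\qquad v'=\gamma\sum_i\theta_iv_i,\qquad v''=\sum_i\theta_i\gamma_iv_i.
\]
If $\|z\|\le r$ and $\|v'\|,\|v''\|\le R$ for some $R>0$, then
\[
\dist(z,M)\le6\,\omega(7R/\gamma)+\frac1R\sum_i\theta_i\gamma_i\ip{v_i}{\xi_i-z}.
\]
\end{lemma}

\begin{proof}
Let $\varrho=\dist(z,M)$, $e'=\gamma\sum_i\theta_i\ip{v_i}{\xi_i-z}$ and $e''=\sum_i\theta_i\gamma_i\ip{v_i}{\xi_i-z}$. By \eqref{cov}, $e'\ge0$. Since $\ip{v_i}{\xi_i-P_Mz}\ge0$ and $\gamma_i\ge\gamma$,
\begin{equation}\label{ee}
e''\ge e'+\ip{v''-v'}{P_Mz-z}\ge e'-2R\varrho.
\end{equation}
This settles the case $\varrho=0$. For $\varrho>0$ let $\kappa=\varrho/(14R)$, $x=J_{\kappa\gamma W}z$ and $v=(z-x)/\kappa\in\gamma Wx$. As $0\in M$, we have $\|x\|\le\|z\|\le r$.

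If $\|v\|\le7R$, then $\|z-x\|\le\varrho/2$, so that $\varrho\le2\dist(x,M)\le2\omega(7R/\gamma)$. By \eqref{ee},
\[
\varrho\le3\varrho+e''/R\le6\omega(7R/\gamma)+e''/R.
\]
If $\|v\|>7R$, then $\|z-x\|>\varrho/2$, and monotonicity gives
\[
0\le\sum_i\theta_i\ip{\gamma v_i-v}{\xi_i-x}=e'+\ip{v'-v}{z-x}\le e'-(\|v\|-R)\|z-x\|\le e'-3R\varrho.
\]
Now \eqref{ee} yields $\varrho\le e''/R$.
\end{proof}

Under $(H_0)$ we write $V_n=V_n(0)$ and
\[
d_n=\ip{g_n+q_*}{p_n}=\ip{a_n+q_*}{p_n}+\beta_n\ip{b_n}{p_n}.
\]
Both summands are nonnegative, and \eqref{en} becomes
\begin{equation}\label{en0}
V_{n+1}-V_n+\delta\zeta_n^2+h_nd_n\le h_n\ip{q_*}{p_n}.
\end{equation}
We pass to continuous time by setting $s_1=0$ and $s_{n+1}=s_n+h_n\to+\infty$. The symbols $p,a,b,g,\beta,d,\zeta$ denote the step functions with values $p_n,a_n,\dots,\zeta_n$ on $[s_n,s_{n+1})$. The symbol $y$ denotes the piecewise affine function with $y(s_n)=y_n$. For a window length $\varepsilon\in(0,1]$, the sliding mean of a function $f$ is
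\[
\bar f(t)=\frac1\varepsilon\int_t^{t+\varepsilon}f(s)\,ds.
\]
By \eqref{rec}, $\bar y'=-\bar g$ and $\|\bar y-\bar p\|\le2\bar\zeta$. If $s'-s\ge\varepsilon$, Fubini's theorem gives $\int_s^{s'-\varepsilon}\bar f=\int_s^{s'}\chi f$ with $0\le\chi\le1$ and $\int_s^{s'}(1-\chi)=\varepsilon$. Thus $\int_s^{s'-\varepsilon}\bar f\le\int_s^{s'}f$ for $f\ge0$, and for all $0\le s<s'$
\begin{equation}\label{fubini}
\Big|\int_s^{s'}f-\int_s^{\max\{s,s'-\varepsilon\}}\bar f\,\Big|\le\varepsilon\sup_{[s,s')}|f|.
\end{equation}

\begin{lemma}\label{window}
Assume $(H_0)$ and fix $\varepsilon\in(0,1]$. There are $C_0,C_1\ge1$ such that the following hold.
\begin{enumerate}
\item[(a)] For every finitely supported sequence $\theta_n\ge0$,
\[
\Big\|\sum_n\theta_n\beta_nb_n\Big\|\le C_0\Big(\Big\|\sum_n\theta_ng_n\Big\|+\sum_n\theta_n(1+\|p_n\|+d_n)\Big).
\]
\item[(b)] If $\rho\ge1$ bounds $\|p\|$ and $\|y\|$ on $[t,t+\varepsilon)$, then
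\[
\max\big\{\|\overline{\beta b}(t)\|,\ \beta(t)\|\bar b(t)\|\big\}\le C_1\big(\rho+\bar d(t)\big).
\]
\item[(c)] If $(x_n)$ and $(p_n)$ are bounded, then every weak sequential cluster point of $\bar p(t)$, as $t\to+\infty$, belongs to $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(\xi,v)\in\gr T$ and $m\in M$. By the monotonicity of $T$ and $W$,
\begin{align*}
\beta_n\ip{b_n}{m-\xi}&=\beta_n\ip{b_n}m+\ip{a_n}\xi-\ip{g_n}\xi\\
&\le d_n-\ip{q_*}{p_n}+\ip v{\xi-p_n}-\ip{g_n}\xi.
\end{align*}
For each nonzero $(\theta_n)$, divide $\sum_n\theta_n\beta_nb_n$ by the quantity in parentheses in (a), and let $U$ be the set of vectors so obtained. The last inequality shows that $\ip\cdot x$ is bounded above on $U$ for every $x\in M-\dom A$. This set contains a ball centered at $0$, so $U$ is bounded by the uniform boundedness principle.

(b) For $t'\in[t,t+\varepsilon]$ we have $\int_t^{t'}g=y(t)-y(t')$. Hence (a) gives
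\[
\Big\|\frac1\varepsilon\int_t^{t'}\beta b\Big\|\le C_0\Big(\frac{2\rho}\varepsilon+2\rho+\bar d(t)\Big).
\]
The choice $t'=t+\varepsilon$ bounds $\overline{\beta b}(t)$. On $[t,t+\varepsilon)$ the step function $\beta(t)/\beta(\cdot)$ is positive, nonincreasing and initially equal to $1$. It is therefore a convex combination of characteristic functions of intervals $[t,t')$, and $\beta(t)\bar b(t)$ satisfies the same bound.

(c) Here $(y_n)$ and $(V_n)$ are bounded as well. Summing \eqref{en0} over the indices whose intervals meet $[t,t+\varepsilon)$ shows that $\bar d$ is bounded. For $(\xi,v)\in\gr W$, monotonicity and (b) give
\[
\ip v{\bar p(t)-\xi}\le\overline{\ip bp}(t)-\ip{\bar b(t)}\xi\le\frac{\bar d(t)+C_1(\rho+\bar d(t))\|\xi\|}{\beta(t)}\to0,
\]
with $\rho$ independent of $t$. The claim follows from \eqref{minty}.
\end{proof}

The following estimate takes over the role of \eqref{fitz}.

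\begin{lemma}\label{key}
Assume $(H_{eb})$. Then $(x_n)$ and $(p_n)$ are bounded, and for all $\varepsilon\in(0,1]$ and $q\in N_M(0)$
\[
\int_0^{+\infty}[\ip q{\bar p(t)}]_+\,dt<+\infty.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon$, and let $N$ be such that $L=s_{N+1}-\varepsilon>0$. Define
\begin{gather*}
\rho=\max\{1,\|y_1\|,\dots,\|y_{N+1}\|,\|p_1\|,\dots,\|p_N\|\},\qquad\theta=r/\rho,\qquad\Delta=\sum_{n=1}^N(\delta\zeta_n^2+h_nd_n),\\
\phi(t)=\theta^{-1}\dist(\theta\bar p(t),M),\qquad I=\int_0^L\phi(t)\,dt.
\end{gather*}
The factor $\theta$ moves the means into the ball where the error bound is available. Note that $\theta\le\theta\rho\le1$. For $t\in[0,L]$ and $q\in N_M(0)$,
\begin{equation}\label{phi}
0\le\phi(t)\le\rho\qquad\text{and}\qquad\ip q{\bar p(t)}\le\|q\|\phi(t).
\end{equation}
The constants $C_2,C_3,C_4$ below depend neither on $N$ nor on the number $R$ introduced in Step 3.

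\emph{Step 1: the energy estimate.} Sum \eqref{en0} up to $k\le N$ and use \eqref{fubini} and \eqref{phi}. This gives
\[
V_{k+1}+\sum_{n=1}^k(\delta\zeta_n^2+h_nd_n)\le V_1+\int_0^{s_{k+1}}\ip{q_*}p\le V_1+\|q_*\|(\rho+I).
\]
Since $\|y_k\|^2\le2V_k$, $\|p_k\|^2\le2\|y_k\|^2+8\zeta_k^2$ and $\rho\ge1$, we deduce
\begin{equation}\label{step1}
\rho^2+\Delta\le C_2(\rho+I).
\end{equation}
The first inequality for $k=N$, together with \eqref{fubini}, also gives
\begin{equation}\label{lower}
-\int_0^L\ip{q_*}{\bar p}\le V_1+\|q_*\|\rho.
\end{equation}

\emph{Step 2: a telescoping term.} Let $\psi=-\theta\ip{\bar g+q_*}{\bar p}$. On $[0,L]$ we have $\|\bar g\|\le2\rho/\varepsilon$, hence
\begin{equation}\label{psibound}
|\psi|\le(2/\varepsilon+\|q_*\|)\rho.
\end{equation}
Since $\bar y'=-\bar g$,
\[
\psi=\frac\theta2\frac d{dt}\|\bar y\|^2-\theta\ip{\bar g}{\bar p-\bar y}-\theta\ip{q_*}{\bar p}.
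\]
We integrate and use \eqref{lower}, $2h_n\zeta_n\le h_n^2+\zeta_n^2$ and $\sum_nh_n^2<+\infty$. It follows that
\begin{equation}\label{step2}
\int_0^L\psi\le\frac\rho2+\frac4\varepsilon\sum_{n=1}^Nh_n\zeta_n+V_1+\|q_*\|\rho\le C_3(\rho+\Delta).
\end{equation}

\emph{Step 3: the error bound on one window.} Let $R\ge\max\{2C_1,\,2/\varepsilon+\|q_*\|\}$. We claim that
\begin{equation}\label{step3}
\phi(t)\le\frac{6\rho}r\,\omega\Big(\frac{7R}{\beta(t)}\Big)+\frac{4C_1\bar d(t)+\psi(t)}R\qquad\forall t\in[0,L].
\end{equation}
If $2C_1\bar d(t)>R\rho$, the last fraction is at least $\rho$ by \eqref{psibound}, and the claim follows from \eqref{phi}.

Otherwise $\theta C_1(\rho+\bar d(t))\le C_1+R/2\le R$. For the indices $n$ whose intervals meet $[t,t+\varepsilon)$, give the point $(p_n,b_n)$ the penalty parameter $\beta_n$ and the weight
\[
\theta_n=\frac\theta\varepsilon\,\big|[s_n,s_{n+1})\cap[t,t+\varepsilon)\big|.
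\]
Add the point $(0,0)\in\gr W$ with penalty parameter $\beta(t)$ and weight $1-\theta$. By Lemma \ref{window}(b), Lemma \ref{static} applies with $\gamma=\beta(t)$ and $z=\theta\bar p(t)$. It gives
\[
\theta\phi(t)\le6\,\omega\Big(\frac{7R}{\beta(t)}\Big)+\frac1R\sum_n\theta_n\beta_n\ip{b_n}{p_n-z}.
\]
Now apply \eqref{cov}, with the same weights, to the points $(p_n,a_n+q_*)$ and $(0,0)$ of $\gr(T+q_*)$. We obtain $\sum_n\theta_n\ip{a_n+q_*}{p_n-z}\ge0$, and therefore
\[
\sum_n\theta_n\beta_n\ip{b_n}{p_n-z}\le\sum_n\theta_n\ip{g_n+q_*}{p_n-z}=\theta\big(\bar d(t)+\psi(t)\big).
\]
Division by $\theta$ proves \eqref{step3}.

\emph{Step 4: conclusion.} Integrate \eqref{step3} and use $\int_0^L\bar d\le\Delta$, \eqref{step2} and \eqref{step1}. The result is
\[
I\le\frac{6\rho}r\sum_{n\ge1}h_n\,\omega(7R/\beta_n)+\frac{C_4}R(\rho+I).
\]
Fix $R$ as in Step 3 with $R\ge2C_4$. The series converges by $(H_{eb})(ii)$, so $I\le C_5\rho$ with $C_5$ independent of $N$. Then \eqref{step1} gives $\rho\le C_2(1+C_5)$. Hence $\rho$, $I$ and $\Delta$ are bounded independently of $N$. The assertions follow from $\|x_n-p_n\|\le\zeta_n$ and \eqref{phi}.
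\end{proof}

We come to the main result.

\begin{theorem}\label{main}
Let $(x_n)$ and $(p_n)$ be generated by Algorithm \ref{alg} with parameters satisfying \eqref{P}, and let $(z_n)$ be given by \eqref{average}. Assume that $(H_{eb})$ or $(H_{fitz})$ holds. Then:
\begin{enumerate}
\item[(i)] $\sum_n\|x_{n+1}-x_n\|^2<+\infty$, $\sum_n\|x_n-p_n\|^2<+\infty$, and $(\|x_n-u\|)$ converges for every $u\in S$;
\item[(ii)] $(z_n)$ converges weakly to a point of $S$;
\item[(iii)] if $A+D$ is strongly monotone, then $(x_n)$ and $(p_n)$ converge strongly to the unique point of $S$.
\end{enumerate}
Statement (iii) also holds under $(H_0)$ alone.
\end{theorem}

\begin{proof}
For $(u,q)\in\gr N_M$ put
\[
\pi_n=\pi_n(u,q)=\ip{q-\beta_nb_n}{p_n-u}\le\ip q{p_n-u}.
\]
If $v\in Tu$, then \eqref{en} can be written as
\begin{equation}\label{F}
V_{n+1}(u)-V_n(u)+\delta\zeta_n^2+h_n\ip{a_n-v}{p_n-u}+h_n\ip{v+q}{p_n-u}\le h_n\pi_n,
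\end{equation}
where $\ip{a_n-v}{p_n-u}\ge0$. Testing the definition of $\varphi_W$ with $(p_n,b_n)$ and with $(u,0)$ gives $[\pi_n]_+\le\beta_n[\varphi_W(u,q/\beta_n)-\sigma_M(q/\beta_n)]$. Thus
\begin{equation}\label{fitzsum}
\sum_nh_n[\pi_n]_+<+\infty\qquad\text{under }(H_{fitz}).
\end{equation}
The rest of the proof has four parts.

(a) \emph{Proof of (i).} Let $u\in S$ and choose $q\in N_M(u)$ with $v=-q\in Tu$. We first show that, under $(H_{eb})$,
\begin{equation}\label{series}
\text{the series }\sum_nh_n\ip q{p_n-u}\text{ converges.}
\end{equation}
The normal cone inequalities and the monotonicity of $T$ give $0\le\ip qu\le\ip{q_*}u\le0$. Hence $\ip qu=0$ and $q\in N_M(0)$.

Let $G(s)=\int_0^s\ip qp$. By Lemma \ref{key}, $G$ is Lipschitz continuous with constant $\Lambda=\|q\|\sup_n\|p_n\|$. By \eqref{F}, $G\ge-V_1(u)$ at the points $s_n$, and hence everywhere. The derivative of $\bar G$ is $\ip q{\bar p}$, whose positive part is integrable by Lemma \ref{key}. Being bounded below, $\bar G$ therefore has a finite limit. Since $|G-\bar G|\le\Lambda\varepsilon$ and $\varepsilon\in(0,1]$ is arbitrary, $G$ has a finite limit too. This is \eqref{series}.

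Under either hypothesis we now have $h_n\pi_n\le o_n$ for some convergent series $\sum_no_n$. The sequence $V_n(u)-\sum_{k<n}o_k$ is bounded below and, by \eqref{F}, decreases by at least $\delta\zeta_n^2$ at step $n$. Thus $\sum_n\zeta_n^2<+\infty$ and $(V_n(u))$ converges. As $\|x_n-y_n\|\le3\zeta_n\to0$, statement (i) follows.

(b) \emph{An estimate for partial sums.} Suppose that $(H_{fitz})$ holds, or that $(H_0)$ holds and $(x_n)$, $(p_n)$ are bounded. We claim that for all $(u,q)\in\gr N_M$ and $\sigma>0$ there is $n_\sigma$ such that
\begin{equation}\label{partial}
\sum_{n=k}^lh_n\pi_n\le\sigma+\sigma\sum_{n=k}^lh_n\qquad\forall l\ge k\ge n_\sigma.
\end{equation}
In the first case this follows from \eqref{fitzsum}. In the second case choose $\varepsilon$ with $\varepsilon\sup_n|\ip q{p_n-u}|\le\sigma$. By Lemma \ref{window}(c), $\ip q{\bar p(t)-u}\le\sigma$ for all large $t$. It remains to apply \eqref{fubini} to $\ip q{p-u}$ on $[s_k,s_{l+1})$.

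(c) \emph{Proof of (ii).} By (i), $(x_n)$ and $(p_n)$ are bounded and $x_n-p_n\to0$. Since $h_n/\lambda_n$ has a positive limit and $\tau_n\to+\infty$, the averages $z_n'=\sum_{k\le n}h_kp_k/\sum_{k\le n}h_k$ satisfy $z_n-z_n'\to0$.

Let $v\in Tu$ and $q\in N_M(u)$. Sum \eqref{F} from $n_\sigma$ to $n$, use \eqref{partial}, and divide by $\sum_{k\le n}h_k$. We obtain $\limsup_n\ip{v+q}{z_n'-u}\le\sigma$ for every $\sigma>0$. The operator $T+N_M$ is maximally monotone. By \eqref{minty}, every weak sequential cluster point of $(z_n)$ lies in $S$, and Lemma \ref{opial} gives (ii).

(d) \emph{Proof of (iii) under $(H_0)$ or $(H_{fitz})$.} Let $T$ be $\gamma$-strongly monotone, so that $S=\{u\}$. Choose $q\in N_M(u)$ with $-q\in Tu$. By \eqref{F},
\begin{equation}\label{strong}
V_{n+1}(u)-V_n(u)+\delta\zeta_n^2+\gamma h_n\|p_n-u\|^2\le h_n\pi_n.
\end{equation}
We have $V_n(u)\le\|p_n-u\|^2+5\zeta_n^2$. Take $\kappa\in(0,\gamma/2]$ with $\kappa\sup_nh_n\le\min\{1,\delta/5\}$. Then
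\begin{equation}\label{strong2}
V_{n+1}(u)\le(1-\kappa h_n)V_n(u)+h_n\Big(\pi_n-\frac\gamma2\|p_n-u\|^2\Big).
\end{equation}
The last parenthesis is at most $\|q\|^2/(2\gamma)$, so $(V_n(u))$ is bounded. By \eqref{strong}, $(\zeta_n)$ is bounded, and hence so are $(x_n)$ and $(p_n)$. Part (b) now applies, and \eqref{strong2} gives
\[
V_{l+1}(u)\le V_k(u)+\sigma+\sum_{n=k}^lh_n\big(\sigma-\kappa V_n(u)\big)\qquad\forall l\ge k\ge n_\sigma.
\]
As $\sum_nh_n=+\infty$, infinitely many $k$ satisfy $V_k(u)\le2\sigma/\kappa$. For large $l$, taking the last such $k\le l$ yields $V_{l+1}(u)\le\sigma(2/\kappa+1+\sup_nh_n)$. Thus $V_n(u)\to0$. Finally, \eqref{strong} and \eqref{partial} with $k=l$ give $\zeta_n\to0$. Therefore $x_n\to u$ and $p_n\to u$.
\end{proof}

\begin{remark}\label{examples}
Let $\HH=\mathbb C\cong\R^2$, $Bx=ix$, $E=0$, $\alpha_n=0$ and $\lambda_n\beta_n=\gamma_n:=\frac12n^{-3/4}$. Then $M=\{0\}$ and $\omega(t)\le t$. If $A=0$ and $D\equiv-q$ is constant, Algorithm \ref{alg} reads
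\[
x_{n+1}-u_n=(1-i\gamma_n-\gamma_n^2)(x_n-u_n),\qquad u_n=-iq/\beta_n.
\]
The factors $1-i\gamma_n-\gamma_n^2$ have moduli at most $1$, and the product of these moduli is positive.

(a) \emph{The iterates need not be quasi-Fej\'er monotone.} Take $q=1$, $\lambda_n=1/(2n)$ and $\beta_n=n^{1/4}$, so that $(H_{eb})$ holds. Since $\sum_n|u_{n+1}-u_n|=1$, we have $|x_n|\to\varrho>0$ if $|x_1|$ is large. The argument of $x_n$ then decreases by $(1+o(1))\gamma_n$ at step $n$. A full turn takes $o(n)$ steps, and $\re x_n\ge\varrho/2$ for a fixed proportion of them. As $|x_{n+1}|^2-|x_n|^2=2\lambda_n\re x_n+O(\gamma_n^2)$, it follows that
\[
\sum_n\big[|x_{n+1}|^2-|x_n|^2\big]_+=+\infty.
\]
The series \eqref{series} converges only conditionally in this example.

(b) \emph{The monotonicity of $(\beta_n)$ cannot be omitted.} Take $q=0$ and $x_1=1$. Then $(x_n)$ depends only on $(\gamma_n)$ and turns as in (a), with $|x_n|\to\varrho>0$. Put $\lambda_n=1/n$ if $\re x_n\ge\varrho/2$ and $\lambda_n=1/n^2$ otherwise, and let $\beta_n=\gamma_n/\lambda_n$. All other parts of $(H_{eb})$ hold, but $\liminf_n\re z_n\ge\varrho/2$, whereas $S=\{0\}$.

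(c) \emph{The interiority condition cannot be replaced by the maximality of $A+N_M$.} Take $A=N_\R$, $D=0$ and the parameters of (a). Then $A+N_M=N_{\{0\}}$ is maximally monotone and $S=\{0\}$. However, $x_1=1$ gives $x_n=p_n=1$ for all $n\ge1$.
\end{remark}

\section{The primal-dual penalty algorithm under an error bound}\label{sec3}

The new hypotheses pass unchanged through the product space reformulation of \cite{CP,BC15}. We record the consequence for inclusions with parallel sums $B_i\Box D_i=(B_i^{-1}+D_i^{-1})^{-1}$.

\begin{problem}\label{probpd}
Let $A,D,B$ be as in Problem \ref{prob}, with $E=0$. For $i=1,\dots,m$, let $\GG_i$ be a real Hilbert space and $L_i:\HH\to\GG_i$ a bounded linear operator. Let $B_i,D_i:\GG_i\rightrightarrows\GG_i$ be maximally monotone, with $D_i^{-1}:\GG_i\to\GG_i$ being $\nu_i$-Lipschitz continuous. Find $x\in\HH$ such that
\[
0\in Ax+\sum_{i=1}^mL_i^*(B_i\Box D_i)(L_ix)+Dx+N_M(x).
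\]
\end{problem}

On $\HH\times\GG$, where $\GG=\GG_1\times\dots\times\GG_m$, define
\begin{gather*}
\widetilde A(x,v)=Ax\times B_1^{-1}v_1\times\dots\times B_m^{-1}v_m,\qquad\widetilde B(x,v)=(Bx,0),\\
\widetilde D(x,v)=\Big(Dx+\sum_{i=1}^mL_i^*v_i,\ D_1^{-1}v_1-L_1x,\ \dots,\ D_m^{-1}v_m-L_mx\Big).
\end{gather*}
Algorithm \ref{alg} for these operators is the primal-dual scheme of \cite[Section 3]{BC15}. Let $(x_n)$ be the $\HH$-components of its iterates.

\begin{theorem}\label{pd}
Let $S$ denote the solution set of Problem \ref{probpd}. Assume \eqref{P} with $\eta^{-1}$ replaced by
\[
\widetilde\eta^{\,-1}=\max\{\eta^{-1},\nu_1,\dots,\nu_m\}+\Big(\sum_{i=1}^m\|L_i\|^2\Big)^{1/2}.
\]
Under $(H_{eb})$, the averages \eqref{average} converge weakly to a point of $S$. Under $(H_0)$, if $A$ and all $B_i^{-1}$ are strongly monotone, then $(x_n)$ converges strongly to the unique point of $S$.
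\end{theorem}

\begin{proof}
The operator $\widetilde A$ is maximally monotone. The operator $\widetilde D$ is the sum of a monotone diagonal part and a skew linear part, so it is monotone and $\widetilde\eta^{\,-1}$-Lipschitz continuous. We have $\widetilde M=\zer\widetilde B=M\times\GG$. The relation $v_i\in(B_i\Box D_i)(L_ix)$ means that $L_ix\in B_i^{-1}v_i+D_i^{-1}v_i$. Hence $S$ is the projection of $\zer(\widetilde A+\widetilde D+N_{\widetilde M})$ onto $\HH$. Furthermore, $\dom\widetilde A-\widetilde M=(\dom A-M)\times\GG$, and the modulus \eqref{modulus} of $\widetilde B$ at any point $(u_*,v_*)$ equals that of $B$ at $u_*$. Thus Theorem \ref{main} applies in $\HH\times\GG$.
\end{proof}

\section{Convex minimization problems and sharpness}\label{sec4}

For a convex outer objective, averaging can be dispensed with. Problems of this type also show that \eqref{threshold} cannot be weakened.

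\begin{problem}\label{probopt}
Let $E,B,M$ be as in Problem \ref{prob}. Let $f_1:\HH\to\R\cup\{+\infty\}$ be convex and lower semicontinuous with $M\cap\inte\dom f_1\ne\emptyset$, and let $f_2:\HH\to\R$ be convex with an $\eta^{-1}$-Lipschitz continuous gradient. Minimize $\Phi=f_1+f_2$ over $M$.
\end{problem}

We use Algorithm \ref{alg} with $A=\partial f_1$ and $D=\nabla f_2$. Since $\inte\dom f_1\subseteq\dom A$, we have $0\in\inte(\dom A-M)$. By the subdifferential sum rule, $T=\partial\Phi$ and $S$ is the set of optimal solutions.

\begin{theorem}\label{opt}
In the setting of Problem \ref{probopt}, assume \eqref{P}, $(H_{eb})$ and $\liminf_n\lambda_n\beta_n>0$. Then $(x_n)$ and $(p_n)$ converge weakly to an optimal solution.
\end{theorem}

\begin{proof}
We keep the notation of Section \ref{sec2}, with $u_*=0$, and let $x_\infty\in S$ be the weak limit of $(z_n)$. By \eqref{series} and \eqref{en0}, the series $\sum_nh_n\ip{q_*}{p_n}$ and $\sum_nh_nd_n$ converge. For each $\varepsilon\in(0,1]$, convexity therefore gives
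\[
\Phi(\bar p(t))-\Phi(0)\le\overline{\ip ap}(t)\le\bar d(t)-\ip{q_*}{\bar p(t)}\to0.
\]
Together with Lemma \ref{window}(c), this shows that every weak sequential cluster point $u$ of $\bar p(t)$ lies in $S$. By Theorem \ref{main}(i), applied to $u$ and $x_\infty$, the sequence $\ip{p_n}{u-x_\infty}$ converges. Its limit equals $\ip u{u-x_\infty}$, by taking sliding means, and also $\ip{x_\infty}{u-x_\infty}$, by taking the averages \eqref{average}. Thus $u=x_\infty$, and $\bar p(t)\rightharpoonup x_\infty$ for each $\varepsilon$.

Let $m\in M\cap\dom A$. Inequality \eqref{F} with $u=m$ and $q=0$ gives $V_{n+1}(m)\le V_n(m)+C_mh_n$ for some constant $C_m\ge0$. The difference $V_n(m)-V_n(x_\infty)$ equals $\ip{y_n}{x_\infty-m}$ up to a constant. Since $(V_n(x_\infty))$ converges and $y_n-p_n\to0$, we get
\[
\limsup_n\sup_{s\in[s_n,s_n+\varepsilon]}\ip{p(s)-p_n}{x_\infty-m}\le C_m\varepsilon.
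\]
Average over $s$, use $\bar p(s_n)\rightharpoonup x_\infty$, and let $\varepsilon\downarrow0$. Every weak sequential cluster point $\xi$ of $(p_n)$ then satisfies
\begin{equation}\label{tauber}
\ip{x_\infty-\xi}{x_\infty-m}\le0\qquad\forall m\in M\cap\dom A.
\end{equation}
Lemma \ref{window}(a), used with the single weight $h_n$, gives
\[
h_n\beta_n\|b_n\|\le C_0\big(\|y_{n+1}-y_n\|+h_n(1+\|p_n\|+d_n)\big)\to0.
\]
Hence $b_n\to0$ and $\xi\in M$. Moreover, $\xi$ lies in the closure of the convex set $\dom f_1$. The open segment joining $\xi$ to a point of $M\cap\inte\dom f_1$ is therefore contained in $M\cap\inte\dom f_1$. Letting $m\to\xi$ along this segment in \eqref{tauber} gives $\xi=x_\infty$. Thus $p_n\rightharpoonup x_\infty$, and $x_n\rightharpoonup x_\infty$ as well.
\end{proof}

The last result shows that the threshold \eqref{threshold} is exact for every concave modulus.

\begin{theorem}\label{sharp}
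Let $\omega_0$ be a concave modulus. There is a convex function $\Psi:\R^2\to\R$ with a $1$-Lipschitz continuous gradient and $\min\Psi=0$ such that Problem \ref{probopt} with
\[
B=\nabla\Psi,\qquad E=0,\qquad f_1=0,\qquad f_2(X,Y)=-X
\]
has the following properties. It has a solution at which $\omega\le C\omega_0$ for some $C>0$. Moreover, for all parameters satisfying \eqref{P} and $(H_0)(ii)$, and for all starting points:
\begin{enumerate}
\item[(i)] if $\sum_n\lambda_n\omega_0(1/\beta_n)<+\infty$, then $(z_n)$ converges to an optimal solution;
\item[(ii)] if $\sum_n\lambda_n\omega_0(1/\beta_n)=+\infty$, then $\|x_n\|\to+\infty$ and $\|z_n\|\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\Omega(\xi)=\int_0^{|\xi|}\omega_0$ is convex, continuously differentiable and coercive, with $\Omega'(0)=0$. Let $\xi_*>0$ satisfy $\Omega(\xi_*)=1$, and define
\[
Z=\{(\xi,\upsilon)\in\R^2:-1\le\upsilon\le-\Omega(\xi)\},\qquad\Psi(x)=\max_{k\in Z}\Big\{\ip xk-\frac12\|k\|^2\Big\}.
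\]
The set $Z$ is compact and convex and contains $0$. Hence $\Psi$ is convex, $\min\Psi=\Psi(0)=0$ and $B=\nabla\Psi=P_Z$. In particular,
\begin{equation}\label{proj}
\ip{x-Bx}{k-Bx}\le0\qquad\forall x\in\R^2,\ k\in Z.
\end{equation}
Since $\Omega'(0)=0$, we have $M=N_Z(0)=\{0\}\times[0,+\infty)$. The objective vanishes on $M$, so $S=M$. We keep these coordinates for the rest of the proof.

Take $u_*=(0,1)$ and $r=1$. Let $x=(X,Y)$ satisfy $\|x-u_*\|\le1$ and $\|Bx\|\le t$, where $0<t\le\xi_*/2$. Then $0\le Y\le2$ and $\dist(x,M)=|X|$. Use \eqref{proj} with $k=(\pm2t,-\Omega(2t))$, the sign being that of $X$. As the second coordinate of $Bx$ is nonpositive,
\[
t|X|-2\Omega(2t)\le\ip x{k-Bx}\le\ip{Bx}k\le t\|k\|.
\]
By concavity, $\Omega(2t)\le4t\omega_0(t)$ and $\|k\|=O(t)=O(\omega_0(t))$ for $t\in(0,\xi_*/2]$. Thus $\omega\le C\omega_0$ on this interval. Since $\omega\le1$, the bound holds everywhere after $C$ is enlarged. Statement (i) now follows from Remark \ref{verify}(a) and Theorem \ref{main}.

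To prove (ii) we use Lemma \ref{energy}. Here $g_n=(-1,0)+\beta_nb_n$ with $b_n=Bp_n\in Z$, so $(\lambda_ng_n)$ is bounded. By \eqref{vrec}, $(x_n-x_{n-1})$ is bounded and $(1-\ell_n)\|p_n-x_n\|\le\|x_{n+1}-x_n\|$. Hence $(\zeta_n)$ is bounded, and so are $(p_n-y_n)$, $(x_n-y_n)$ and $(y_{n+1}-y_n)$. Write $y_n=(X_n,Y_n)$ and let $\xi_n$ be the first coordinate of $b_n$. By \eqref{rec},
\begin{equation}\label{XY}
X_{n+1}-X_n=h_n(1-\beta_n\xi_n),\qquad Y_{n+1}-Y_n\ge h_n\beta_n\Omega(\xi_n)\ge0.
\end{equation}

Suppose that $(Y_n)$ is bounded. Then \eqref{proj} with $x=p_n$ and $k=(\xi_*,-1)$ gives $X_n(\xi_*-\xi_n)\le C'$ for some $C'>0$. Whenever $X_n\ge2C'/\xi_*$, we thus have $\xi_n\ge\xi_*/2$, and hence $X_{n+1}\le X_n$ if $n$ is large. Since its increments are bounded, $(X_n)$ is bounded above.

The numbers $o_n=\omega_0(1/(2\beta_n))$ are positive and nonincreasing. The tangent to $\Omega$ at $1/(2\beta_n)$ gives $\Omega(\xi_n)\ge o_n(\xi_n-1/(2\beta_n))$. By \eqref{XY},
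\[
Y_{n+1}-Y_n\ge\tfrac12h_no_n-o_n(X_{n+1}-X_n).
\]
Summation by parts yields $\sum_{n=1}^No_n(X_{n+1}-X_n)\le o_1(\sup_nX_n-X_1)$ for all $N$. Therefore $\sum_nh_no_n<+\infty$. This contradicts the assumption in (ii), because $o_n\ge\frac12\omega_0(1/\beta_n)$.

Consequently $Y_n\to+\infty$, and the second coordinates of $x_n$ and $z_n$ tend to $+\infty$ as well.
\end{proof}

\end{document}
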